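# Tropical Rank and the Cost of Committing First in Two-Sender Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Su and Subramanian, two partially informed senders signal in a fixed order to a receiver who guesses the state. The sender who signals second may commit first, by registering experiments that are later matched to her rival's signals in the way that suits her best. We ask how many experiments she must register for committing first to cost her little. Suppose that the receiver breaks ties by a fixed order. Write the prior as a matrix indexed by the two senders' information, and let $r$ be the tropical rank of its negative logarithm. For every full-support prior with $r\ge2$, the worst-case cost with $k$ experiments is $\Theta(k^{-1/(r-1)})$. The worst case is over zero-sum games with bounded, possibly state-dependent, utilities. Among full-support priors, a finite list removes the cost in all such games exactly when the senders' information is independent. In a four-state example whose utilities depend only on the action, the cost is always positive and is asymptotic to $\pi^2/k^2$.

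## 1 Introduction

A sender in Bayesian persuasion [5] chooses her experiment before it is run. With two senders, the experiments can be chosen in one order and run in another. Su and Subramanian [14] showed that this distinction affects payoffs when each sender sees only part of the state. In their model, $S_1$ always signals before $S_2$. When $S_2$ commits first, she registers one experiment for each signal that $S_1$ might send. An operator later matches experiments to signals in her favour. They call such a commitment *permutation-free*.

Their analysis concentrates on what $S_2$ gains from this arrangement, namely the ability to make threats. She also gives something up. Committing second, she tailors each experiment to the belief that $S_1$ has induced. Committing first, she has finitely many experiments, and $S_1$ can aim at a belief that none of them fits.

This raises two questions. Can a longer list remove the disadvantage? If it cannot, how quickly does the disadvantage shrink, and what feature of the senders' information sets the rate?

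### 1.1 Motivating Example

**Example.** An investigator must name the cause of a product failure. A cause consists of a component and an operating condition. The manufacturer can test components, an insurer can test operating conditions, and their interests are opposed. The manufacturer's test is run first. The insurer, however, must file its protocols before seeing the manufacturer's, and may later run only a protocol on file. How many should it be allowed to file?

One might expect the answer to depend on the number of causes, or on the strength of the correlation between components and conditions. The worst-case rate depends instead on a combinatorial feature of the prior. Fix one test result of the manufacturer, and count the components that the investigator might still blame once she learns the operating condition. The largest possible count, ties aside, is the tropical rank $r$.

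***Contributions:*** Throughout, the receiver guesses the state and breaks ties by a fixed order.

1. For every full-support prior with $r\ge2$, we show that the worst-case cost of committing first with $k$ experiments is $\Theta(k^{-1/(r-1)})$. The worst case is over zero-sum games with possibly state-dependent utilities in $[0,1]$. The upper bound holds for all priors, and one list achieves it for all utilities.
2. Among full-support priors, we show that a finite list makes the order irrelevant to the senders in all zero-sum games if and only if their information is independent.
3. With utilities that depend only on the action, we give for each $r\ge2$ a game that attains the exponent. We also give a four-state game with cost $(\pi^2+o(1))/k^2$, which is a counterexample to the necessary condition in [14, Theorem 2].

### 1.2 Literature Review

The model and the notion of permutation-free commitment come from [14]. That paper takes the list to be as long as $S_1$'s signal alphabet, and it does not bound the payoff difference between the two orders. Li and Norman [10] study sequential persuasion by fully informed senders. Ravindran and Cui [12] show that when such senders have zero-sum payoffs, full revelation is an equilibrium outcome in every order. Koessler, Laclau, Renault and Tomala [7] study two opposed designers and vary the timing of their disclosures. Here the order of disclosure is fixed, and only the timing of commitment changes. Limits on the number of *signals* in one experiment [1, 9] are a different constraint from our limit on the number of *experiments*.

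Preparing $k$ responses before an adversary moves is known in robust optimization as finite adaptability [2, 8]. The closest result of this kind for experiments is due to Song [13]. It gives the rate $k^{-2/d}$ for statistical menus under quadratic distortion, when the optimal experiments form a regular $d$-dimensional set. The context there is exogenous, and the dimension is a hypothesis. We derive the dimension from the prior. Our context is also chosen by a rival, whose beliefs must average to the prior and who pays for leaving her best commitment. A covering argument alone therefore gives no lower bound on our equilibrium cost.

Tropical rank is developed by Develin, Santos and Sturmfels [4]. Our Lemma 1 is a form of their Theorem 4.2, and of the earlier theory of strongly regular matrices [3]. Pachter and Sturmfels [11] connect tropical geometry with maximum a posteriori inference. Making recommendations robust to small changes of belief, as we do in Lemma 2, is also a familiar idea; see Zu, Iyer and Xu [15].

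## 2 Problem Formulation

Sender $S_1$ observes a *row* $x\in X$ and sender $S_2$ observes a *column* $y\in Y$, where $|X|=m$ and $|Y|=n$. The prior is a matrix $p=(p_{xy})$ with no zero row or column. The states are $\Theta=\{(x,y):p_{xy}>0\}$. The prior has *full support* if $\Theta=X\times Y$.

**Assumption 1.** The receiver's action is a guess $a\in\Theta$, and she maximizes the probability of guessing correctly.

**Assumption 2.** She breaks ties by a fixed priority order on $\Theta$.

Sender $i$ has utility $u_i(\theta,a)$. The game is *zero-sum* if $u_1+u_2$ is constant. In [14], ties are broken in favour of $S_1$ and then $S_2$. When utilities depend only on the action, as in all the examples there, that rule is a fixed priority order.

### 2.1 Procedure of the game

1. The senders commit in the prescribed order, and the first commitment is public.
2. The state is drawn from $p$.
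3. $S_1$ sends a public signal that depends on $x$.
4. $S_2$ runs an experiment on $y$, which may depend on that signal.
5. The receiver sees both experiments and both results, and guesses.

A *signal* of $S_1$ is a vector $\alpha\in\mathbb R_+^X$, where $\alpha_x$ is its probability in row $x$. As in [14], $S_1$ uses at most $m$ signals. Her commitment is thus a tuple $\Gamma=(\alpha^1,\dots,\alpha^m)$ with $\sum_j\alpha^j=\mathbf 1$, and zero vectors are allowed. An *experiment* $\tau$ of $S_2$ is any finite family of vectors $\beta\in\mathbb R_+^Y$ with sum $\mathbf 1$.

### 2.2 Receiver's best response

After $\alpha$ and $\beta$, the receiver guesses the first state $a(\alpha,\beta)$ that maximizes $p_{xy}\alpha_x\beta_y$. Put
$$w_y(\alpha)=\max_x p_{xy}\alpha_x .$$
The first state in column $y$ that attains this maximum is the *winner* of that column. The receiver chooses a column that maximizes $w_y(\alpha)\beta_y$, and guesses its winner. So $S_1$ determines the winners, and $S_2$ steers the receiver among them.

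The signal $\alpha$, followed by $\tau$, contributes to sender $i$'s expected utility the amount
$$U_i(\alpha,\tau)=\sum_{\beta\in\tau}\sum_{z\in Y}\beta_z\,\Lambda_i\big(a(\alpha,\beta),z\big),\qquad \Lambda_i(a,z)=\sum_x p_{xz}\alpha_x\,u_i\big((x,z),a\big).\tag{1}$$
This is homogeneous of degree one in $\alpha$, so we also use it for vectors with entries above $1$.

### 2.3 Assumption on commitments

When $S_2$ commits first, she registers a list $L=(\tau_1,\dots,\tau_k)$ with $k\ge m$. After $S_1$ commits, the operator picks the injection $\iota:[m]\to[k]$ that maximizes $\sum_jU_2(\alpha^j,\tau_{\iota(j)})$. For $k=m$, this is the permutation-free commitment of [14, Section 2.3 and equation (6)]. Allowing $k>m$ lets $S_2$ register spare experiments.

### 2.4 Objectives of senders

Consider a zero-sum game, and let $f(\alpha)=\inf_\tau U_1(\alpha,\tau)$. The payoff of $S_1$ when she commits first, and when $S_2$ commits first, is respectively
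$$V=\sup_\Gamma\sum_j f(\alpha^j),\qquad V_k=\inf_{|L|=k}\ \sup_\Gamma\ \min_\iota\sum_jU_1(\alpha^j,\tau_{\iota(j)}).$$
The suprema and infima take the place of the infinitesimal perturbations used in [14].

**Definition 1.** The *cost of committing first* is $\Delta_k=V_k-V$.

The cost is nonnegative and nonincreasing in $k$. The next quantity makes sense without the zero-sum assumption.

**Definition 2.** The *regret* of a list is
$$\operatorname{Reg}(L)=\sup_\Gamma\Big[\sum_j\sup_\tau U_2(\alpha^j,\tau)-\max_\iota\sum_jU_2(\alpha^j,\tau_{\iota(j)})\Big].$$

In a zero-sum game, $\Delta_k\le\operatorname{Reg}(L)$ for every list of length $k$. The inequality can be far from tight, because the commitments that cause large regret may be unattractive to $S_1$.

## 3 When Committing First Hurts: A Simple Case

Table 1 describes a game with four states. Here $u_2=-u_1$, and ties are broken in favour of $S_1$.

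**Table 1.** Prior, with $S_1$'s utility from the corresponding guess in parentheses.

| | $L$ | $R$ |
|---|---|---|
| $T$ | $2/9\quad(0)$ | $2/9\quad(-1)$ |
| $B$ | $1/9\quad(-1)$ | $4/9\quad(1)$ |

For a signal with $\alpha_B>0$, put $s=\alpha_T/(2\alpha_B)$ and $h=4\alpha_B/9$. Silence corresponds to $s=1/2$. The winners are $TL$ and $BR$ exactly when $1/4\le s\le1$.

### 3.1 $S_1$ commits first

For $s$ in this range, $S_2$ wants the guess $TL$. She recommends it always in column $L$, and with probability just below $s$ in column $R$. This leaves $S_1$ with $h(1-s^2)$, which is strictly concave in $s$. It turns out that silence is optimal for $S_1$, and that $V=1/3$.

### 3.2 $S_2$ commits first

Now $S_2$ must fix her probabilities in advance. A probability above $s$ loses the recommendation altogether. One below $s$ loses an amount proportional to the difference. Moving $s$ away from $1/2$ costs $S_1$ only a second-order amount, so she can profit from the gaps in any finite list.

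### 3.3 Comparison of utilities

**Proposition 1.** *In the game of Table 1, $V=1/3$ and $\Delta_k>0$ for every $k\ge2$. Moreover,*
$$\Delta_k\le\tan^2\frac{\pi}{k-1}\quad(k\ge4),\qquad\text{and}\qquad\lim_{k\to\infty}k^2\Delta_k=\pi^2 .$$

The proof is in Appendix A.1. The list that gives the upper bound is an orbit of a Möbius map conjugate to a rotation, which accounts for the constant $\pi$.

Theorem 2 of [14] asserts that the order is irrelevant if tie-breaking does not depend on beliefs and no triple of states meets certain conditions. Those conditions require both senders to strictly prefer some action to the same other action. This never happens in a zero-sum game. The case $k=2$ of Proposition 1 is therefore a counterexample. The order can matter even when there is nothing to collaborate on, and here both senders prefer to commit second.

## 4 General Results on the Cost of Committing First

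**Definition 3.** A square submatrix of $p$ is *nonsingular* if exactly one matching of its rows to its columns maximizes the product of the matched entries, and that product is positive. The *rank* $r=r(p)$ is the largest order of a nonsingular submatrix.

This is the tropical rank of $-\log p$ [4], with $-\log0=\infty$. We have $r=1$ exactly when all ordinary $2\times2$ minors of $p$ vanish, that is, when $x$ and $y$ are independent. A generic prior has $r=\min(m,n)$.

**Lemma 1.** *Among positive vectors $\alpha$ that produce no tie within any column, the largest number of distinct rows containing a winner is $r$.*

### 4.1 An example separating rank from correlation

Let $m=n\ge3$, and let $p_{xy}$ be proportional to $1+\lambda\mathbf 1\{x=y\}$, where $\lambda>-1$ and $\lambda\ne0$. All these matrices have full ordinary rank.

If $\lambda>0$, the diagonal is the unique best matching, so $r=n$. If $\lambda<0$, a row with the strictly largest $\alpha_x$ wins every column except possibly its own, so $r=2$ (compare [4, Example 4.4]).

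The theorems below then give very different answers. In the worst case, holding the cost to $\varepsilon$ takes order $\varepsilon^{-(n-1)}$ experiments under any positive correlation of this form. It takes order $\varepsilon^{-1}$ under any negative one.

### 4.2 General result: Sufficient list sizes

**Theorem 1.** *There are constants $C$ and $k_0$, depending only on $m$ and $n$, such that the following holds for every prior.*

1. *If $r\ge2$ and $k\ge m$, there is a list of length $k$, depending only on $p$, whose regret is at most $Ck^{-1/(r-1)}$ for every $u_2$ with values in $[0,1]$. Hence $\Delta_k\le Ck^{-1/(r-1)}$ in every zero-sum game with utilities in $[0,1]$.*
2. *If $r=1$, lists of length $k_0$ can have arbitrarily small regret. Hence $\Delta_{k_0}=0$ in every zero-sum game.*

The proof is in Appendix A.3. The recommendations that the receiver obeys depend on $\alpha$ only through $w(\alpha)$. Up to scale, these vectors form a set of dimension $r-1$. We cover that set by a grid. At each grid point we register robust versions of all the extreme obedient experiments.

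### 4.3 General result: Necessary list sizes

**Theorem 2.** *Let $p$ have rank $r\ge2$. There is a constant $c=c(p)>0$ with the following properties.*

1. *For some action $a_0$ and the utility $u_2=\mathbf 1\{a=a_0\}$, every list of length $k\ge m$ has regret at least $ck^{-1/(r-1)}$.*
2. *If $p$ has full support, there is a single zero-sum game, with state-dependent utilities in $[0,1]$, in which $\Delta_k\ge ck^{-1/(r-1)}$ for all $k\ge m$.*

The proof is in Appendix A.4. For the first part, we attach to each experiment $r-1$ numbers that pin down the beliefs at which it can be nearly optimal. The second part also requires that $S_1$ can reach those beliefs for free. We construct utilities for which $f\le0$ everywhere, with equality on an $(r-1)$-parameter family of beliefs and at every signal that reveals $x$. Then $S_1$ can aim one signal at a gap in the list and reveal her information otherwise.

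Theorem 1(2) and Theorem 2(2) give a characterization.

**Corollary 1.** *For a full-support prior, the following are equivalent.*

1. *The senders' information is independent.*
2. *Some $k$ gives $\Delta_k=0$ in every zero-sum game.*
3. *In every zero-sum game, some $k$ gives $\Delta_k=0$.*

For suitable priors, the exponent is attained without state-dependent utilities.

**Proposition 2.** *For each $r\ge2$, there is a zero-sum game with $4r-3$ states and a prior of rank $r$ in which $\Delta_k=\Theta(k^{-1/(r-1)})$. Its utilities depend only on the action, and ties are broken in favour of $S_1$.*

## 5 Discussion

### 5.1 Variants of the commitment

The lower bounds allow $S_2$'s experiments to have any finite number of signals. In particular, they cover public lotteries over experiments. Theorems 1 and 2 also remain true if $S_1$ may use any finite number of signals and the operator may reuse an experiment. The upper bounds are proved one signal at a time, and the lower bounds already grant each signal the best experiment in the list.

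### 5.2 Limits of the results

The exponent describes the worst game for a given prior. A particular game can converge faster, as Proposition 1 shows.

Full support cannot simply be dropped from Theorem 2(2). For a diagonal prior we have $r=m$, but either sender can reveal the state, so $\Delta_m=0$. We do not determine the worst-case cost for every prior with zeros. Nor do we treat tie-breaking rules that depend on beliefs.

In general-sum games, Theorem 1 lets $S_2$ come close to a best response against every commitment of $S_1$. It does not bound the change in her equilibrium payoff. She may also prefer to omit experiments, in order to make the threats studied in [14].

## A Appendix: Proofs and Calculations

All norms are maximum norms.

### A.1 Proof of Proposition 1

**Payoffs.** Given $\alpha$, the states $TL,TR,BL,BR$ have masses $hs,\ hs,\ h/4,\ h$. For $s\in[1/4,1]$, a signal $\beta$ induces $BR$ if $\beta_R\ge s\beta_L$, and $TL$ otherwise. For an experiment $\tau$, define
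$$\mu(s)=\sum_{\beta_R\ge s\beta_L}\beta_L,\qquad D(s)=\sum_\beta(s\beta_L-\beta_R)_+ .$$
The signals that induce $TL$ carry the fraction $s(1-\mu)-D$ of column $R$. Hence
$$\frac{U_1(\alpha,\tau)}h=1-s^2+e(s,\tau),\qquad e(s,\tau)=(1+s)D(s)+\Big(s^2+2s+\tfrac14\Big)\mu(s)\ge0.\tag{2}$$
Let $\tau_b$ have the two signals $(\beta_L,\beta_R)=(1,b)$ and $(0,1-b)$. For $0\le b<s$ we get $e(s,\tau_b)=(1+s)(s-b)$. Thus $f=h(1-s^2)$ on this range.

Let $\ell(\alpha)=(5\alpha_B-2\alpha_T)/9=h(5/4-s)$. This function is linear, $\ell(\mathbf 1)=1/3$, and $f=\ell-h(s-1/2)^2$ on $[1/4,1]$.

Outside this range, full revelation $\tau_0$ holds $S_1$ to at most $\ell$. It gives her $3h/4$ if $s<1/4$. It gives her $-(2\alpha_T+4\alpha_B)/9$ if $s>1$ or $\alpha_B=0$. So $f\le\ell$ everywhere, with equality at $\mathbf 1$, and $V=1/3$.

**Upper bound.** Let $\gamma=\pi/(k-1)$ and $\varepsilon=\frac94\tan^2\gamma$. Define
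$$b_0=0,\qquad b_{j+1}=\frac{b_j+1/4+\varepsilon}{2-b_j},$$
and stop at the first $J$ with $b_J\ge1$. Write $b_j=\frac12+\sqrt\varepsilon\tan\phi_j$ with $|\phi_j|<\pi/2$. The addition formula for the tangent gives $\phi_{j+1}=\phi_j+\gamma$. Thus $J\gamma<\pi$, so $J\le k-2$.

For $s\in(b_j,b_{j+1}]\cap[1/4,1]$,
$$\frac{U_1(\alpha,\tau_{b_j})-\ell(\alpha)}h=(1+s)(s-b_j)-(s-\tfrac12)^2=s(2-b_j)-b_j-\tfrac14\le\varepsilon .$$
Register $\tau_{b_0},\dots,\tau_{b_{J-1}}$. Add a second copy of $\tau_0$, and a second copy of the experiment whose interval contains $1/2$. Two nonzero signals of $S_1$ lie weakly on opposite sides of $s=1/2$, so no other experiment is needed twice. Their values of $h$ sum to $4/9$. Hence $\Delta_k\le4\varepsilon/9=\tan^2\gamma$.

**Lower bound.** Now define $\varepsilon$ by $4\varepsilon/9=\Delta_k+k^{-3}$, so that $\varepsilon\to0$ as $k\to\infty$. Take a list $L$ that holds $S_1$ to $1/3+4\varepsilon/9$. On $[1/4,1]$, put
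$$\varphi(s)=\min_{\tau\in L}e(s,\tau)-(s-\tfrac12)^2 .$$
Silence shows that $\varphi(1/2)\le\varepsilon$. For any $s_1<1/2<s_2$, sender $S_1$ can use two signals with these ratios, where $h_1+h_2=4/9$ and $h_1s_1+h_2s_2=2/9$. It follows that
$$\frac{\varphi(s_2)-\varepsilon}{s_2-1/2}\le\frac{\varepsilon-\varphi(s_1)}{1/2-s_1}.$$
So there is a $\zeta$ with $\varphi(s)\le\varepsilon+\zeta(s-1/2)$ for all $s$. Since $e\ge0$, evaluating at $s=1/2\pm\sqrt\varepsilon$ gives $|\zeta|\le2\sqrt\varepsilon$. With $s^*=(1-\zeta)/2$, we obtain
$$\min_{\tau\in L}e(s,\tau)\le E(s):=\varepsilon+(s-s^*)^2 .$$

Fix $A>0$ and let $I=[s^*-A\sqrt\varepsilon,\ s^*+A\sqrt\varepsilon]$. The $k$ sets $I_\tau=\{s\in I:e(s,\tau)\le E(s)\}$ cover $I$. For $s<s'$, the definitions and (2) give $D(s')\ge(s'-s)(1-\mu(s))$ and $\mu(s)\le2e(s,\tau)$. If both points lie in $I_\tau$, then
$$s'-s\le\frac{E(s')}{(1+s')(1-2E(s))}=\big(\tfrac23+o(1)\big)E(s'),$$
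uniformly in $\tau$. So $I_\tau$ has diameter $O(\varepsilon)$, and $E$ varies by a factor $1+O(\sqrt\varepsilon)$ on its convex hull. The integral of $1/E$ over that hull is therefore at most $2/3+o(1)$. Summing over the list,
$$\frac{2\arctan A}{\sqrt\varepsilon}=\int_I\frac{ds}{E(s)}\le\big(\tfrac23+o(1)\big)k .$$
(The same integral explains the appearance of $\pi$ in the Mandelbrot set [6].)

Letting $k\to\infty$ and then $A\to\infty$ gives $\liminf k^2\varepsilon\ge9\pi^2/4$. Hence $\liminf k^2\Delta_k\ge\pi^2$. Since $\Delta_k$ is nonincreasing, it is positive for every $k\ge2$. ∎

### A.2 Proof of Lemma 1

Suppose that $\alpha$ is positive, produces no ties, and has winners $(x_i,y_i)$ in distinct rows. Then $p_{x_jy_i}\alpha_{x_j}<p_{x_iy_i}\alpha_{x_i}$ for $j\ne i$. Multiply along any other matching and cancel the factors $\alpha_{x_i}$. This shows that the submatrix is nonsingular, so there are at most $r$ such rows.

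Conversely, let $(x_i,y_i)$, for $0\le i\le r-1$, be the unique best matching of a nonsingular submatrix. Whenever $i\ne j$ and $p_{x_jy_i}>0$, draw an arc $i\to j$ of weight $\log(p_{x_jy_i}/p_{x_iy_i})$. Every cycle has negative weight. This remains true after a small positive constant is added to each arc.

Let $\log\alpha_{x_i}$ be the largest modified weight of a walk starting at $i$, counting the empty walk. Give all other rows small positive values of $\alpha$. Then $(x_i,y_i)$ is the strict winner of column $y_i$. A small perturbation removes ties in the other columns. ∎

### A.3 Proof of Theorem 1

Fix a utility with values in $[0,1]$, and drop the sender's index. Let $a_y$ be the winner of column $y$ at $\alpha$.

A *direct* experiment is a nonnegative matrix $b=(b_{yz})$ with $\sum_yb_{yz}=1$ for every $z$. Here $b_{yz}$ is the probability of recommending column $y$ in column $z$. For $v\in\mathbb R_+^Y$, let $\mathcal D(v)$ be the polytope of direct experiments with $v_zb_{yz}\le v_yb_{yy}$ for all $y,z$. Define the linear function
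$$F_\alpha(b)=\sum_{y,z}b_{yz}\Lambda(a_y,z).$$

**Lemma 2.**

1. *For $b\in\mathcal D(v)$ and $\delta>0$, there is a direct experiment $\tilde b$, depending only on $b,v,\delta$, that lies in $\mathcal D(v')$ whenever $v'\ge0$ and $\|v'-v\|\le\delta$. If $\|w(\alpha)-v\|\le\delta$, then $U(\alpha,\tilde b)=F_\alpha(\tilde b)$ and $|F_\alpha(\tilde b)-F_\alpha(b)|\le4mn^2\delta$.*
2. *The supremum and infimum of $U(\alpha,\tau)$ over $\tau$ equal the maximum and minimum of $F_\alpha$ over $\mathcal D(w(\alpha))$.*

*Proof.* For $y\ne z$, set $\tilde b_{yz}=(b_{yz}-3\delta/v_z)_+$, which is read as $0$ if $v_z=0$. Add the removed probability to $b_{zz}$. If $y\ne z$ and $\tilde b_{yz}>0$, then
$$v'_z\tilde b_{yz}\le v_zb_{yz}-2\delta\le v_yb_{yy}-2\delta<v'_y\tilde b_{yy}.$$
So $\tilde b\in\mathcal D(v')$. Taking $v'=w(\alpha)$ shows that every recommendation of positive probability is strictly obeyed. Hence $U(\alpha,\tilde b)=F_\alpha(\tilde b)$.

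At most $\min(1,3\delta/v_z)$ is moved from each entry $b_{yz}$. Also $0\le\Lambda(\cdot,z)\le m\,w_z(\alpha)\le m(v_z+\delta)$. Each move therefore changes $F_\alpha$ by at most $4m\delta$. This proves (1).

For (2), take any $\tau$ and merge its signals according to the column of the induced guess. Signals of probability zero may be assigned arbitrarily. The result is some $b\in\mathcal D(w(\alpha))$ with $F_\alpha(b)=U(\alpha,\tau)$. For the converse, apply (1) with $v=w(\alpha)$ and let $\delta\to0$. ∎

By affine rescaling, part (2) holds for all utilities.

**The grid.** Fix $\delta\in(0,1]$. Consider the maps $g:Y\to X$ that have at most $r$ values and satisfy $(g(y),y)\in\Theta$ for all $y$. Each defines a closed cone
$$W_g=\big\{(p_{g(y)y}\,\alpha_{g(y)})_{y\in Y}:\alpha\ge0\big\}.$$
By Lemma 1, $w(\alpha)$ lies in one of these cones for a dense set of $\alpha$. By continuity, this holds for every $\alpha\ge0$.

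A vector $w\in W_g$ is determined by the at most $r$ numbers $\max\{w_y:g(y)=x\}$, for $x\in g(Y)$. Each coordinate of $w$ is a fixed multiple, at most $1$, of one of these numbers. If $\|w\|=1$, one of them equals $1$. Round the others down to multiples of $\delta$. This gives a set $N$ of at most $m^nr(2/\delta)^{r-1}$ points, such that every $w(\alpha)$ of norm $1$ is within $\delta$ of $N$.

**The list.** Each $\mathcal D(v)$ is defined by equalities and at most $2n^2$ inequalities, so it has at most $4^{n^2}$ vertices. For each $v\in N$ and each vertex $b$ of $\mathcal D(v)$, register $m$ copies of $\tilde b$. The list does not depend on the utilities. Its length is at most $k_0\delta^{-(r-1)}$, where $k_0=2^m4^{n^2}m^{n+2}$.

Suppose that $\|w(\alpha)\|=1$, and choose $v\in N$ within $\delta$ of $w(\alpha)$. Apply Lemma 2(1) at $w(\alpha)$ to a maximizer of $F_\alpha$ on $\mathcal D(w(\alpha))$. This gives a point of $\mathcal D(v)$ at which $F_\alpha$ is within $4mn^2\delta$ of that maximum. Some vertex of $\mathcal D(v)$ does at least as well. The registered version of that vertex loses at most another $4mn^2\delta$.

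By homogeneity, every signal $\alpha$ is served with loss at most $8mn^2\delta\|w(\alpha)\|$. The number $\|w(\alpha)\|$ is at most the probability of the signal. The $m$ copies make an injective assignment possible. So the regret is at most $8mn^2\delta$.

If $r=1$, the length is at most $k_0$ for every $\delta$, which proves (2). If $r\ge2$ and $k\ge k_0$, take $\delta=(k_0/k)^{1/(r-1)}$ and pad the list to length $k$. This proves (1) with $C=8mn^2k_0$. For $k<k_0$, that bound exceeds $1$ and is trivial. ∎

### A.4 Proof of Theorem 2

Put $d=r-1$. Given distinct columns $y_0,\dots,y_d$, define the *overlaps* of an experiment by
$$T_i(\tau)=\sum_{\beta\in\tau}\min(\beta_{y_0},\beta_{y_i}),\qquad1\le i\le d .$$
They do not depend on $\alpha$.

**Lemma 3.** *Let $\alpha$ be positive, and suppose that $t_i=w_{y_0}(\alpha)/w_{y_i}(\alpha)<1$ for $1\le i\le d$. Let $a_0$ be the winner of column $y_0$, and let $H$ be the set of signals of $\tau$ that induce $a_0$. Put*
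$$\mu=\sum_{\beta\notin H}\beta_{y_0},\qquad D_i=\sum_{\beta\in H}\big(\beta_{y_0}-\beta_{y_i}/t_i\big).$$

1. *We have $D_i\ge0$ and $|T_i(\tau)-t_i|\le\mu+D_i$.*
2. *The mass on which $a_0$ is guessed falls short of its supremum over experiments by at least $w_{y_0}(\alpha)\,\|T(\tau)-t\|$.*

*Proof.* Every $\beta\in H$ satisfies $\beta_{y_i}\le t_i\beta_{y_0}\le\beta_{y_0}$. Hence $D_i\ge0$, and $H$ contributes $\sum_H\beta_{y_i}=t_i(1-\mu-D_i)$ to $T_i$. The other signals contribute between $0$ and $\mu$. This proves (1).

The set $H$ carries at most the fraction $c_z=\min(1,w_{y_0}/w_z)$ of each column $z$. The direct experiment that recommends $y_0$ on exactly these fractions, and otherwise reveals the column, lies in $\mathcal D(w(\alpha))$. By Lemma 2(2), the supremum is the mass of these fractions.

The shortfall in each column is thus nonnegative. Column $y_i$ has mass at least $w_{y_i}$, so its shortfall is at least $w_{y_i}t_i(\mu+D_i)=w_{y_0}(\mu+D_i)$. Now apply (1). ∎

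We also use a volume bound. If $Q\subset\mathbb R^d$ is a cube of side $\eta$ and $L$ is a list of length $k$, then some $t\in Q$ satisfies
$$\|T(\tau)-t\|\ge\tfrac13\eta\,k^{-1/d}\quad\text{for all }\tau\in L.\tag{3}$$
Indeed, $k$ cubes of side $\frac23\eta k^{-1/d}$ cannot cover $Q$.

**A family of commitments.** By Lemma 1, there is a positive vector $\alpha^\circ$ whose strict winners $(g(y),y)$ occupy $d+1$ rows $x_0,\dots,x_d$. Choose columns with $g(y_i)=x_i$, and define the linear forms
$$q_i(\alpha)=p_{x_iy_i}\alpha_{x_i}.$$
After perturbing, relabelling and scaling, we may assume that $1=q_0(\alpha^\circ)<q_i(\alpha^\circ)$ for $i\ge1$.

For $t\in(0,1)^d$, obtain $\alpha(t)$ from $\alpha^\circ$ by changing the coordinates $x_1,\dots,x_d$ so that $q_i=1/t_i$. Fix a closed cube $Q\subset(0,1)^d$, of side $\eta>0$, on which the winners remain $(g(y),y)$. Let $\lambda=\min_{t\in Q}1/\|\alpha(t)\|>0$.

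The commitment $\Gamma(t)$ sends the signal $\alpha(t)/\|\alpha(t)\|$, and otherwise reveals $x$. Some row sends the first signal with probability one. So $\Gamma(t)$ uses at most $m$ signals.

**Part (1).** Take $a_0=(x_0,y_0)$. Given a list, choose $t$ as in (3). By Lemma 3(2), the first signal of $\Gamma(t)$ contributes at least $\lambda\eta k^{-1/d}/3$ to the regret. The other signals contribute nonnegative amounts.

**Part (2).** Under full support, (1) shows that each $\Lambda_1(a,z)$ can be made any prescribed linear form in $\alpha$, by choosing the utilities $u_1((x,z),a)$.

Call the actions $(g(y),y)$ *targets*, and write $a_i=(x_i,y_i)$. Let $p_{\min}$ be the smallest entry of $p$, and let $K=d/p_{\min}$. Define $\Lambda_1$ by Table 2, adding terms that fall in the same column. Unlisted values are zero. Set $u_2=-u_1$.

**Table 2.** The forms $\Lambda_1(a,z)$.

| Action $a$ | In column $y_0$ | Further terms |
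|---|---|---|
| $a_0$ | $dq_0$ | $-q_i$ in column $y_i$, for $1\le i\le d$ |
| $a_i$, for $1\le i\le d$ | $K(q_i-q_0)$ | none |
| any other target | $dq_0$ | none |
| a non-target $(x,y)$ | $dq_0$ | $-K\sum_{x'\ne x}\alpha_{x'}$ in column $y$; for $(x_0,y_1)$, also $-dq_0$ in column $y_1$ |

*Step 1: $f(\alpha)\le0$ for every $\alpha\ne0$.* By Lemma 2(2), it suffices to find $b\in\mathcal D(w(\alpha))$ with $F_\alpha(b)\le0$. There are three cases.

(a) *Every winner is a target, and $q_0\le q_i$ for all $i$.* Here $w_{y_i}=q_i>0$. Recommend $y_0$ on all of column $y_0$ and on the fraction $q_0/q_i$ of each column $y_i$. Otherwise reveal the column. The payoff is $dq_0-\sum_i(q_0/q_i)q_i=0$.

(b) *Every winner is a target, and $q_i<q_0$ for some $i$.* Recommend $y_i$ on all of column $y_i$ and on the fraction $q_i/q_0$ of column $y_0$. Otherwise reveal the column. The payoff is
$$\frac{q_i}{q_0}K(q_i-q_0)+\Big(1-\frac{q_i}{q_0}\Big)dq_0=(q_0-q_i)\Big(d-K\frac{q_i}{q_0}\Big).$$
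Since $a_i$ wins its column, $q_i\ge p_{x_0y_i}\alpha_{x_0}\ge p_{\min}q_0$. So the payoff is at most $0$.

(c) *Some winner is a non-target.* Reveal the column. The payoff is $dq_0$ plus the further terms of the non-target winners, all of which are nonpositive. If $(x_0,y_1)$ is a winner, one of these terms is $-dq_0$, and we are done.

Otherwise, column $y_1$ is won in a row $x''\ne x_0$, and $\alpha_{x''}\ge p_{\min}\alpha_{x_0}$. Every row $x$ differs from at least one of $x_0$ and $x''$. So $\sum_{x'\ne x}\alpha_{x'}\ge p_{\min}\alpha_{x_0}\ge p_{\min}q_0$. Any non-target winner thus contributes a further term of at most $-Kp_{\min}q_0=-dq_0$.

It follows that $V\le0$.

*Step 2: a signal that reveals $x$ gives $S_1$ at least $0$ against every experiment.* The guess lies in row $x$, and $\sum_{x'\ne x}\alpha_{x'}=0$. If $x\ne x_0$, then $q_0=0$, and every entry of Table 2 for an action in row $x$ is nonnegative.

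If $x=x_0$, then $q_1=\dots=q_d=0$. Column $y_0$ contributes exactly $dq_0$, whatever is guessed. The only other nonzero entry is $-dq_0$ in column $y_1$. So the total is nonnegative.

*Step 3: the payoff at $\alpha(t)$.* Here $q_0=1$ and every guess is a target. A signal that induces $a_0$ contributes $\sum_i(\beta_{y_0}-\beta_{y_i}/t_i)$. Every other signal contributes at least $\kappa\beta_{y_0}$, where
$$\kappa=\min\Big\{1,\ \min_{t\in Q,\,i}K(1/t_i-1)\Big\}>0 .$$
By Lemma 3(1),
$$U_1(\alpha(t),\tau)\ge\sum_iD_i+\kappa\mu\ge\kappa\,\|T(\tau)-t\| .$$

Given a list, choose $t$ as in (3). By Steps 2 and 3, $\Gamma(t)$ earns at least $\lambda\kappa\eta k^{-1/d}/3$ under every assignment. By Step 1, this is also a lower bound on $\Delta_k$. Rescaling the utilities into $[0,1]$ changes only the constant. ∎

### A.5 Proof of Proposition 2

Let $d=r-1$. The rows are $0,\dots,d$, and the columns are $0,1,\dots,d,1',\dots,d'$. The following table lists the states, for $1\le i\le d$. We leave the prior unnormalized, which multiplies all payoffs by a constant. Set $u_2=-u_1$.

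| State or guess | $(0,0)$ | $(i,0)$ | $(i,i)$ | $(i,i')$ | $(0,i')$ |
|---|---|---|---|---|---|
| Prior weight | $4$ | $2$ | $8$ | $2$ | $1$ |
| $u_1$ | $0$ | $-14d$ | $1$ | $1$ | $-14d$ |

There are $4d+1=4r-3$ states. At $\alpha=\mathbf 1$, the strict winners occupy all $d+1$ rows, so the rank is $r$. Theorem 1 gives the upper bound.

Let $\mathcal K=\{\alpha:\alpha_0/2\le\alpha_i\le2\alpha_0\text{ for all }i\}$ and $\ell(\alpha)=\sum_{i=1}^d(8\alpha_i-4\alpha_0)$.

On $\mathcal K\setminus\{0\}$, the winners are $a_0=(0,0)$, the states $(i,i)$, and the states $(i,i')$. So $S_1$ receives the mass on which $a_0$ is not guessed. We have $w_{i'}\le w_0=4\alpha_0\le w_i$. As in the proof of Lemma 3, the supremum of the mass on which $a_0$ is guessed consists of column $0$, all columns $i'$, and mass $4\alpha_0$ from each column $i$. Hence $f=\ell$ on $\mathcal K$.

Outside $\mathcal K$, some column of mass at least $\|\alpha\|/2$ has a winner worth $-14d$. If some $\alpha_i>2\alpha_0$, it is column $0$. Otherwise $\|\alpha\|\le2\alpha_0$, and it is a column $i'$ with $\alpha_i<\alpha_0/2$. Revealing the column then holds $S_1$ to at most
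$$\sum_i(10\alpha_i+\alpha_0)-7d\|\alpha\|\le\ell(\alpha).$$
Thus $f\le\ell$ everywhere, and $V=\ell(\mathbf 1)$.

Now let $\alpha_0=1$ and $\alpha_i\in[3/4,5/4]$. The ratios $t_i=w_0/w_i=1/(2\alpha_i)$ range over the cube $Q=[2/5,2/3]^d$. Both $\alpha/2$ and $\mathbf 1-\alpha/2$ lie in $\mathcal K$, and together they form a commitment. By Lemma 3(2), with $y_i=i$, this commitment earns at least
$$\ell(\mathbf 1)+2\min_{\tau\in L}\|T(\tau)-t\|$$
against any list $L$. Choosing $t$ as in (3) gives $\Delta_k=\Omega(k^{-1/d})$. ∎
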